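\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathcal E}
\newcommand{\B}{\mathcal B}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}

\title{One-bit Sigma-Delta modulation on the circle:\\ any order of accuracy from a bounded number of swaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On the circle, a Sigma-Delta modulator leaves an error spike at its starting point. Graf, Krahmer and Krause-Solberg remove it, for schemes of order one and two, by shifting the signal by a constant of size $O(1/N)$ and quantizing all $N$ samples again. We ask how many bits really have to change. Fix the bandwidth $K$ and an amplitude bound below one, let $N$ be large, and measure the error against the shifted signal. For the second order scheme, $K$ swaps of a $+1$ with a $-1$ give the error $O(N^{-2})$, and in general $K-1$ swaps do not. For every $m\ge2$ and every stable scheme, a number of swaps independent of $N$ reduces the error to $N^{-m}$. For the first order scheme, the number required in the worst case lies between $K(m-1)$ and $O(m(K+m))$, so it is of order $Km$ when $m\le K$. The upper bounds for general $m$ are existence results and rest on Vinogradov's mean value theorem.
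\end{abstract}

\section{Introduction}

\subsection{One-bit conversion on a closed curve}

A one-bit analog-to-digital converter samples a signal and replaces every sample by $+1$ or $-1$. A low-pass filter applied to these bits then approximates the signal. Digital halftoning follows the same pattern, with dots of ink as the bits and the eye as the filter.

In both settings the bits are commonly chosen by \emph{Sigma-Delta ($\Sigma\Delta$) modulation}, which visits the samples in order and carries the accumulated error forward. On a closed curve the run ends where it began. The error still being carried appears as a spike at that point, which we call the \emph{seam}.

\subsection{The seam in mathematical literature}

On the real line there is no seam. Daubechies and DeVore \cite{DD} constructed stable one-bit schemes of every order, and exponential accuracy was reached in \cite{Gun,DGK}. For finite frames, boundary terms limit the accuracy of canonical reconstruction \cite{BPY,LPY}. Higher accuracy has been obtained by designing the frame \cite{BPA} or by changing the reconstruction \cite{LPY,BLPY,CG}. In halftoning, however, the filter cannot be chosen.

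The work closest to ours is that of Graf, Krahmer and Krause-Solberg \cite{GKK}, who keep $N$ uniform samples on the circle and the Dirichlet kernel. They show that the mean of the signal forces an error of order $1/N$ in general. They therefore add a small constant $\delta$ to the signal and run the modulator a second time. For the second order scheme this recovers the shifted signal up to $O(N^{-2})$. Krahmer and Lupoli \cite{KL} have carried the first and second order updates over to the two-dimensional torus.

\subsection{Motivation and contribution}

The update treats a defect at one point by recomputing everything, and it gives no control over how much of the output changes. For the first order scheme, even $N$ and the constant signal $1/(2N)$, the second run reverses every bit. We ask: \emph{how many bits have to be changed to remove the seam, and what accuracy can a few changes buy?} We are not aware of earlier work on this question.

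We count \emph{swaps}, that is, exchanges of a $+1$ and a $-1$ at arbitrary positions. Such moves are familiar from halftoning by direct binary search \cite{AA}. The error is measured against the same shifted signal as in \cite{GKK}. For fixed bandwidth $K$, amplitude at most $\mu<1$ and large $N$, we obtain three results.

1) For the second order scheme, $K$ swaps give the error $O(N^{-2})$, while fewer swaps leave an error of at least $|\delta|-O(N^{-2})$ (Theorem~\ref{thm:two}).

2) Let $m\ge2$, and take \emph{any} bit sequence whose reconstruction has amplitude at most $\mu$. If its error is below a small multiple of $1/N$, then $72m(3K+m)$ swaps reduce the error to $N^{-m}$ (Theorem~\ref{thm:main}).

3) The output of every stable scheme is a bounded number of swaps away from accuracy $N^{-m}$. For the first order scheme and $2\le m\le K$, the number needed in the worst case lies between $Km/2$ and $289Km$ (Theorem~\ref{thm:count}).

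Even a swap of two neighbours changes the reconstruction by an amount of order $N^{-2}$. Higher accuracy must therefore come from cancellation between swaps, and the positions available for them are dictated by the given sequence. This makes the second result a problem in additive number theory. Its proof uses compactness and gives no explicit threshold for $N$.

\subsection{Organization of the paper}

Section II fixes the setting and states the two number theoretic results that we use. Section III analyses the corrections that swaps can produce, and Section IV contains the theorems. Section V gives an application to sums of roots of unity. Section VI lists what remains open.

\section{Preliminaries}

\subsection{Basics of $\Sigma\Delta$ modulation}

Fix $0<\mu<1$. For an input $y_0,\dots,y_{N-1}\in[-\mu,\mu]$, the schemes of \cite{GKK} compute
\[
q_n=\sign\big((h*v)_n+y_n\big),\qquad v_n=(h*v)_n+y_n-q_n,
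\]
with $v_n=0$ for $n<0$ and $\sign(0)=-1$. The \emph{first order scheme} has the single tap $h_1=1$. The \emph{second order scheme} has the taps $h_1=k/(k-1)$ and $h_k=-1/(k-1)$, where $k$ is so large that $\|h\|_{\ell^1}+\mu\le2$. In both cases $|v_n|\le1$ by induction.

More generally, we call a one-bit scheme \emph{stable of order $r\ge1$} if $y-q=\Delta^ru$, where $\Delta$ is the backward difference, $u_n=0$ for $n<0$, and $u$ is bounded independently of $N$ and $y$. The running sums
\[
w_n:=\sum_{j=0}^n(y_j-q_j)=\Delta^{r-1}u_n
\]
then satisfy $|w_n|\le U$ for a constant $U$. The two schemes above are stable of order one and two \cite{Gun,GKK}. For the first, $w_n=v_n$ and $U=1$. For the second, $w_n=v_n-\frac1{k-1}\sum_{j=1}^{k-1}v_{n-j}$ and $U=2$.

\subsection{Analog-to-digital conversion on the circle}

Let $\T=\R/2\pi\Z$, and let $\B_K$ be the space of real trigonometric polynomials of degree at most $K$, where $K\ge1$. A nonzero element of $\B_K$ has at most $2K$ zeros, counted with multiplicity. We write $\|\cdot\|$ for the supremum norm.

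Let $N\ge2K+1$ and $t_n=2\pi n/N$. The samples $y_n=f(t_n)$ of $f\in\B_K$ satisfy $f(t)=\frac1N\sum_ny_n\varphi^K(t-t_n)$, where $\varphi^K(t)=\sum_{|j|\le K}e^{ijt}$. For $q\in\{-1,1\}^N$ put
\[
f_q(t):=\frac1N\sum_{n=0}^{N-1}q_n\varphi^K(t-t_n),\qquad
\delta:=\frac1N\sum_{n=0}^{N-1}(q_n-y_n),\qquad
\E(f,q):=\|f+\delta-f_q\|.
\]
Thus $\delta$ is the mean of $f_q-f$. For the output of a stable scheme, $\delta=-w_{N-1}/N$ is exactly the update of \cite{GKK}, and $|\delta|\le U/N$.

We say that $\tilde q$ arises from $q$ by $j$ \emph{swaps} if it is obtained by reversing the bits on two index sets $A\subset\{n:q_n=1\}$ and $B\subset\{n:q_n=-1\}$ with $|A|=|B|=j$. Swaps do not change $\delta$.

\subsection{Two results from number theory}

We write $e(x)=e^{2\pi ix}$. The first result is Vinogradov's mean value theorem above the critical exponent, due to Bourgain, Demeter and Guth \cite{BDG} and to Wooley. We need the form without an $\varepsilon$-loss, which is in \cite[Corollary 1.3]{Woo}.

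\begin{proposition}[Mean value theorem]\label{prop:vin}
Let $k\ge3$ and $\ell>k(k+1)/2$ be integers. The system $\sum_{i=1}^\ell(a_i^j-b_i^j)=0$, $1\le j\le k$, has at most $C_{k,\ell}H^{2\ell-k(k+1)/2}$ solutions in integers $1\le a_i,b_i\le H$.
\end{proposition}

\begin{proposition}[van der Corput, see {\cite[Theorems 5.9, 5.11, 5.13]{Tit}}]\label{prop:vdc}
Let $j\ge2$. Let $\phi$ be smooth and real on an interval $I$ of length between $1$ and $N$, with $0<\lambda\le|\phi^{(j)}|\le D\lambda$. Then
\[
\Big|\sum_{n\in I}e(\phi(n))\Big|\le C_{j,D}\Big(N\lambda^{1/(2^j-2)}+N^{1-2^{2-j}}\lambda^{-1/(2^j-2)}\Big).
\]
\end{proposition}

\section{Error analysis for swaps on a circle}

Let $d=2K$ and
\[
\gamma(t):=(\cos t,\sin t,\dots,\cos Kt,\sin Kt)\in\R^d,\qquad\gamma_n:=\gamma(t_n).
\]
Then $|\gamma(t)|=\sqrt K$ and $\varphi^K(t-t')=1+2\langle\gamma(t),\gamma(t')\rangle$. In terms of the \emph{residual} $z(f,q):=\frac12\sum_n(q_n-y_n)\gamma_n$ we have
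\begin{equation}\label{eq:res}
f_q-f-\delta=\frac4N\langle\gamma,z\rangle,\qquad
\frac{2\sqrt2}{N}|z|\le\E(f,q)\le\frac{4\sqrt K}N|z|,
\end{equation}
where the lower bound is the root mean square. Swapping the bits on $A$ and $B$ gives
\begin{equation}\label{eq:swap}
z(f,\tilde q)=z(f,q)-\sum_{a\in A}\gamma_a+\sum_{b\in B}\gamma_b .
\end{equation}
So we have to approximate the residual by a short signed sum of the vectors $\gamma_n$.

\subsection{Coarse corrections}

We first ignore the sampling grid. The next lemma is a classical fact from Markov's moment problem \cite{KN}, and we include its short proof.

\begin{lemma}\label{lem:markov}
If $\chi:\T\to[-\frac12,\frac12]$ is measurable, then $\int_\T\chi\gamma'$ is a sum of at most $K$ differences $\gamma(\theta)-\gamma(\theta')$.
\end{lemma}

\begin{proof}
As $\chi$ varies, the vectors $(\int\chi,\int\chi\gamma')$ form a convex subset of $\R^{d+1}$, which is compact by weak-$*$ compactness. Among the functions with the given value of $\int\chi\gamma'$, choose one with the largest $\int\chi$. It gives a boundary point of this set. A supporting hyperplane yields a nonzero $p\in\B_K$ such that $\chi$ maximizes $\int\chi p$, so $\chi=\frac12\sign p$ almost everywhere. Since $\int\gamma'=0$, we get $\int\chi\gamma'=\int_{\{p>0\}}\gamma'$. Up to finitely many points, $\{p>0\}$ consists of at most $K$ arcs.
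\end{proof}

A general bit sequence may contain long runs, so a bit of a given sign need not be available everywhere. The second lemma deals with this. Its function $\bar q$ will be a weak limit of bit sequences.

\begin{lemma}\label{lem:coarse}
Let $\bar q:\T\to[-1,1]$ be measurable, and suppose that its Fourier partial sum $\bar f\in\B_K$ satisfies $\|\bar f\|<1$. Let $S_\pm$ be the supports of the measures $(1\pm\bar q)\,dt$. After possibly replacing $\bar q$ by $-\bar q$, there are $\tau_1,\dots,\tau_{2K+2}\in S_+\cap S_-$ and $\rho>0$ such that every $x\in\R^d$ with $|x|\le\rho$ has the form
\[
x=\sum_{i=1}^{2K+2}\big(\gamma(\theta_i)-\gamma(\tau_i)\big),\qquad\theta_i\in S_+ .
\]
\end{lemma}

\begin{proof}
The closed sets $S_\pm$ cover $\T$ and have no isolated points. We claim that, up to the choice of sign, $S_+$ contains $K+1$ disjoint closed arcs of positive length whose endpoints lie in $S_-$.

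This is clear if $S_+\cap S_-$ contains an arc. If $\T\setminus S_-$ has at least $K+1$ components, take the closures of $K+1$ of them, and argue symmetrically for $\T\setminus S_+$. In the remaining case $S_+\cap S_-$ is finite, and $\bar q$ agrees almost everywhere with a $\pm1$-valued function with at most $2K$ sign changes. As in the Sturm--Hurwitz theorem, there is then a nonzero $p\in\B_K$ with $p\bar q=|p|$. This gives the contradiction $\int|p|=\int p\bar q=\int p\bar f<\int|p|$.

Write the arcs in cyclic order as $[\tau_1,\tau_2],\dots,[\tau_{2K+1},\tau_{2K+2}]$, and put $\epsilon_i=(-1)^{i-1}$. The nonnegative combinations of the vectors $\epsilon_i\gamma'(\tau_i)$ fill $\R^d$. Otherwise some $\xi\ne0$ would give a nonconstant $p=\langle\xi,\gamma'\rangle$ with $\epsilon_ip(\tau_i)\ge0$ for all $i$. Then $p'$ would take a negative value between $\tau_1$ and $\tau_2$, a positive value between $\tau_2$ and $\tau_3$, and so on around the circle. It would thus have at least $2K+2$ zeros.

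By representing each coordinate vector and its negative, we obtain continuous functions $\lambda_i\ge0$ on $\R^d$ with $\lambda_i(b)=O(|b|)$ and $\sum_i\lambda_i(b)\epsilon_i\gamma'(\tau_i)=b$. For small $b$ the points $\theta_i=\tau_i+\epsilon_i\lambda_i(b)$ lie in $S_+$, and
\[
\Psi(b):=\sum_i\big(\gamma(\theta_i)-\gamma(\tau_i)\big)=b+O(|b|^2).
\]
If $\rho$ is small and $|x|\le\rho$, the map $b\mapsto x+b-\Psi(b)$ sends the closed ball of radius $2\rho$ into itself. Brouwer's theorem gives a fixed point, at which $\Psi(b)=x$.
\end{proof}

\subsection{Fine corrections}

For a set $B$ of indices, let $\Sigma_s(B)$ be the set of sums of $\gamma_n$ over $s$ distinct elements of $B$. We study these sums for an arbitrary set $B$ of positive density. A set is \emph{$\eta$-separated} if its points have mutual distances at least $\eta$. We need three lemmas.

\begin{lemma}\label{lem:span}
Let $j_0,J,g$ be positive integers with $gJ>d$, and let $\theta_1,\dots,\theta_g\in\T$ be $\sigma$-separated. Among the vectors $\gamma^{(j)}(\theta_i)$ with $j_0\le j<j_0+J$, there are $d$ whose matrix has smallest singular value at least $c(K,j_0,J,g,\sigma)>0$.
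\end{lemma}

\begin{proof}
If $\xi$ is orthogonal to all these vectors, then $\langle\xi,\gamma^{(j_0)}\rangle$ has more than $2K$ zeros with multiplicity, so $\xi=0$. Hence the vectors span $\R^d$. The maximum, over all selections of $d$ vectors, of the smallest singular value is therefore a positive continuous function on the compact set of $\sigma$-separated configurations.
\end{proof}

From now on $M\ge2$ is a power of two, and
\begin{equation}\label{eq:s}
s:=d+\sum_{J=1,2,4,\dots,M/2}18J^2\big(\lfloor d/J\rfloor+1\big)\le36KM+6M^2 .
\end{equation}
The next proof adapts two devices from Waring's problem. One is the use of diminishing ranges \cite{Vau}. The other is the reduction of a smooth phase to Vinogradov's system by Taylor expansion on short intervals, as in \cite{Pou}.

\begin{lemma}\label{lem:many}
Let $\alpha>0$. If $N$ is large and $B\subset\{0,\dots,N-1\}$ has at least $\alpha N$ elements, then $\Sigma_s(B)$ contains an $N^{-M}$-separated set of at least $cN^{Md}$ points. Here $c>0$ and the threshold for $N$ depend only on $K,M,\alpha$.
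\end{lemma}

\begin{proof}
All constants may depend on $K,M,\alpha$. By passing to a fixed proportion of a finite set in $\R^d$, one can increase a given separation, or decrease a given bound on the diameter, by any fixed factor. We call this \emph{thinning}.

Split $B$ into disjoint parts $B_0$ and $B_J$, $J=1,2,4,\dots,M/2$, each of size at least $\beta N$ for a constant $\beta>0$. We will construct
\begin{itemize}
\item an $N^{-1}$-separated set $X_0\subset\Sigma_d(B_0)$ with $|X_0|\ge cN^d$;
\item for each $J$, an $N^{-2J}$-separated set $X_J\subset\Sigma_{g\ell}(B_J)$ of diameter at most $\frac14N^{-J}$ with $|X_J|\ge cN^{Jd}$, where $g=\lfloor d/J\rfloor+1$ and $\ell=18J^2$.
\end{itemize}
This suffices. Take two different tuples in $X_0\times X_1\times X_2\times X_4\times\cdots$. At the first place where they differ, the separation is $N^{-L}$ for some $L\le M$, and the later places contribute at most $\frac14(N^{-L}+N^{-2L}+\cdots)\le\frac12N^{-L}$. So the sums of the tuples are $\frac12N^{-M}$-separated. There are at least $cN^{d(1+1+2+\dots+M/2)}=cN^{Md}$ of them, and a last thinning proves the lemma.

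\emph{Choice of blocks.} Fix one of the parts and integers $g$ and $1\le H\le\beta N/(8g)$. By averaging, at least $\beta N/2$ of the cyclic blocks $\{\nu+1,\dots,\nu+H\}$ contain $\beta H/2$ or more elements of the part. Greedily choose $g$ such blocks whose base points $\nu_i$ have cyclic distances at least $\beta N/(8g)$. These blocks are disjoint. The points $\theta_i=t_{\nu_i}$ are separated by a constant that does not depend on $H$.

\emph{The set $X_0$.} Take $g=d+1$ and $H=\lfloor\kappa N\rfloor$ with a small constant $\kappa$. Lemma~\ref{lem:span} with $j_0=J=1$ selects $d$ blocks for which the vectors $\gamma'(\theta_i)$ form a uniformly conditioned basis. Pick one element of $B_0$ from each of them. If the offsets of two such choices differ by $l_1,\dots,l_d$, the sums differ by
\[
\frac{2\pi}N\sum_il_i\big(\gamma'(\theta_i)+O(\kappa)\big).
\]
For small $\kappa$ this has norm at least $c/N$ unless all $l_i$ vanish. There are at least $(\beta H/2)^d$ choices, and thinning gives $X_0$.

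\emph{The set $X_J$.} Take $g$ and $\ell$ as stated, $H=\lceil N^{2/3}\rceil$ and $k=6J-1$, so that $\ell>k(k+1)/2$. Pick $\ell$ distinct elements of $B_J$ from each block. For $1\le j\le k$, let $p_{ij}$ be the sum of the $j$-th powers of their offsets from $\nu_i$.

Each block allows at least $cH^\ell$ ordered choices. By Proposition~\ref{prop:vin} and the Cauchy--Schwarz inequality, these produce at least $cH^{k(k+1)/2}$ different vectors $(p_{i1},\dots,p_{ik})$. The set $\mathcal P$ of attainable arrays $p=(p_{ij})$ therefore fills a fixed proportion of the box $\mathcal Q=\prod_{i,j}\{1,\dots,\ell H^j\}$. Fix one choice of elements for each $p\in\mathcal P$. Since $(H/N)^{k+1}=O(N^{-2J})$, Taylor's formula shows that the corresponding sum is
\begin{equation}\label{eq:taylor}
\ell\sum_i\gamma(\theta_i)+\sum_{i,j}\frac{p_{ij}}{N^j}\,\frac{(2\pi)^j}{j!}\gamma^{(j)}(\theta_i)+O(N^{-2J}).
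\end{equation}

Lemma~\ref{lem:span} with $j_0=2J$ selects a set $\mathcal I$ of $d$ pairs $(i,j)$ with $2J\le j<3J$. Let $\Lambda$ be a large constant integer. Let $\mathcal G$ consist of the $N^{Jd}$ arrays that vanish outside $\mathcal I$ and have entries
\[
\Lambda N^{j-2J}l_{ij},\qquad l_{ij}\in\{0,\dots,N^J-1\},\quad(i,j)\in\mathcal I .
\]
As $j<3J$, these entries are at most $\Lambda N^{j-J}\le H^j$ for large $N$. Hence at most $2^d|\mathcal Q|$ integer translates of $\mathcal G$ meet $\mathcal Q$. Their intersections with $\mathcal P$ have total size $|\mathcal P||\mathcal G|$, so one translate contains at least $cN^{Jd}$ points of $\mathcal P$.

For two different points of this translate, the middle terms in \eqref{eq:taylor} differ by
\[
\Lambda N^{-2J}\sum_{(i,j)\in\mathcal I}(l_{ij}-l'_{ij})\frac{(2\pi)^j}{j!}\gamma^{(j)}(\theta_i).
\]
The norm of this vector lies between $c\Lambda N^{-2J}$ and $C\Lambda N^{-J}$. The constants $c,C$ and the error term in \eqref{eq:taylor} do not depend on $\Lambda$. So for a large enough $\Lambda$, the sums are $N^{-2J}$-separated and have diameter $O(N^{-J})$. Thinning gives $X_J$.
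\end{proof}

In the rest of this section $N\to\infty$ along a sequence, and we suppress the dependence on $N$ in the notation.

\begin{lemma}\label{lem:weyl}
Let $\xi\in\R^d$ satisfy $|\xi|\to\infty$ and $|\xi|=O(N^M)$. Then $\frac1N\sum_{t_n\in I}e(\langle\xi,\gamma_n\rangle)\to0$ for every fixed arc $I$.
\end{lemma}

\begin{proof}
Let $j\ge2$ be minimal with $\lambda:=|\xi|N^{-j}\le N^{-1/2}$. It suffices to treat subsequences along which $j$ is constant and $\xi/|\xi|$ converges to some $\omega$. Remove from $I$ arbitrarily short fixed arcs around the finitely many zeros of $\langle\omega,\gamma^{(j)}\rangle$. On each remaining arc, the phase $\phi(x)=\langle\xi,\gamma(2\pi x/N)\rangle$ has $|\phi^{(j)}|$ comparable to $\lambda$, so Proposition~\ref{prop:vdc} applies.

The first term of its bound is $o(N)$. For $j=2$, the second term is $N|\xi|^{-1/2}=o(N)$. For $j\ge3$, minimality gives $\lambda>N^{-3/2}$, and the second term is $o(N)$ because $\frac{3/2}{2^j-2}<2^{2-j}$.
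\end{proof}

Lemma~\ref{lem:many} provides many sums but does not say where they lie. They need not be evenly spread, since $B$ may consist of the indices at which some rapidly varying phase is nearly an integer. We now show that, near a suitable point, finitely many such phases are the only obstacle. The first half of the proof is Bogolyubov's argument; see \cite[Chapter 4]{TV}.

\begin{proposition}[Sums over a dense set]\label{prop:fine}
Let $B\subset\{0,\dots,N-1\}$ satisfy $|B|\ge\alpha N$ for a fixed $\alpha>0$. Along a subsequence there are a fixed torus $G=(\R/\Z)^r$ with $r\ge0$, and homomorphisms $\Phi:\R^d\to G$ and points $x_0\in\R^d$ depending on $N$, with the following properties.
\begin{enumerate}
\item[(i)] For every nonempty open subset of $\T\times G$, the number of indices $n$ with $(t_n,\Phi(\gamma_n))$ in that subset tends to infinity.
\item[(ii)] If $x\to0$ and $\Phi(x)\to0$ along any further subsequence, then eventually $\dist(x_0+x,\Sigma_{3s}(B))\le N^{-M}$.
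\end{enumerate}
\end{proposition}

\begin{proof}
Put $\eta=N^{-M}$. Split $B$ into three nearly equal parts, and let $Y_1,Y_2,Y_3$ be the separated sets given by Lemma~\ref{lem:many}. Fix a smooth probability density $\psi$ supported in the ball of radius $1/3$, and define
\[
F_i(x):=\frac1{|Y_i|\eta^d}\sum_{x'\in Y_i}\psi\Big(\frac{x-x'}\eta\Big),\qquad F:=F_1*F_2*F_3 .
\]
The $F_i$ are probability densities whose heights and supports are bounded independently of $N$. Hence $\|F_i\|_{L^2}^2\le C_0$, and $F(x_0)\ge c_0>0$ at some point $x_0$, with constants $C_0,c_0$. Every point at which $F>0$ lies within $\eta$ of $\Sigma_{3s}(B)$. Fourier inversion and Plancherel's theorem give
\begin{equation}\label{eq:bog}
|F(x_0+x)-F(x_0)|\le C_0\sup_\xi|\widehat F_3(\xi)|\,|e(\langle\xi,x\rangle)-1| .
\end{equation}

Let $\varepsilon=c_0/(4C_0)$ and $\Gamma=\{\xi:|\widehat F_3(\xi)|\ge\varepsilon\}$. Frequencies outside $\Gamma$ contribute at most $c_0/2$ in \eqref{eq:bog}. Since $|\widehat F_3(\xi)|\le|\widehat\psi(\eta\xi)|$, the elements of $\Gamma$ have norm $O(N^M)$. The Lipschitz constant of $\widehat F_3$ is bounded, so $|\widehat F_3|\ge\varepsilon/2$ on a ball of fixed radius around each point of $\Gamma$. By Plancherel's theorem, a maximal $1$-separated subset $\xi_1,\dots,\xi_R$ of $\Gamma$ thus has bounded size, and we may assume that $R$ is constant. Every $\xi\in\Gamma$ is within distance $1$ of some $\xi_j$. Consequently $F(x_0+x)>0$ eventually, provided that
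\begin{equation}\label{eq:bohr}
x\to0\quad\text{and}\quad\langle\xi_j,x\rangle\to0\pmod 1\quad(1\le j\le R).
\end{equation}

By a diagonal argument, assume that for each $k\in\Z^R$ the vector $\sum_jk_j\xi_j$ either stays bounded or tends to infinity. The vectors $k$ of the first kind form a subgroup with torsion-free quotient, hence a direct summand of $\Z^R$. A fixed unimodular change of the $\xi_j$ does not affect \eqref{eq:bohr}. After such a change, $\xi_{r+1},\dots,\xi_R$ are bounded, and every nontrivial integer combination of $\xi_1,\dots,\xi_r$ tends to infinity.

Set $\Phi(x)=(\langle\xi_j,x\rangle)_{j\le r}$ modulo $1$. Then (i) follows from Lemma~\ref{lem:weyl} and Weyl's criterion on each arc. For (ii), note that $x\to0$ already implies $\langle\xi_j,x\rangle\to0$ for $j>r$.
\end{proof}

\section{Modification of the $\Sigma\Delta$ output}

\subsection{Second order accuracy}

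Coarse corrections alone match the accuracy of the updated second order scheme of \cite{GKK}. In this subsection, implied constants and thresholds for $N$ depend only on $K$, $\mu$ and the scheme.

\begin{theorem}[Removing the seam]\label{thm:two}
Let $f\in\B_K$ with $\|f\|\le\mu$, let $q$ be the output of a stable scheme, and let $N$ be large.
\begin{enumerate}
\item[(a)] At most $\lceil3U/2\rceil K$ swaps give a sequence $\tilde q$ with $\E(f,\tilde q)=O(N^{-2})$.
\item[(b)] For the second order scheme, $K$ swaps suffice. Every $\tilde q$ obtained by fewer than $K$ swaps has $\E(f,\tilde q)\ge|\delta|-O(N^{-2})$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Put $w(t)=w_n$ for $t_n\le t<t_{n+1}$. Summation and integration by parts give
\begin{equation}\label{eq:parts}
2z(f,q)=\int_0^{2\pi}w\gamma'-w_{N-1}\gamma(0),\qquad\gamma(0)=\int_0^{2\pi}\frac{t-\pi}{2\pi}\gamma'(t)\,dt .
\end{equation}
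Thus $z=\int\chi\gamma'$ with $|\chi|\le3U/4$. Lemma~\ref{lem:markov}, applied to $\chi/\lceil3U/2\rceil$, writes $z$ as a sum of at most $\lceil3U/2\rceil K$ differences $\gamma(\theta)-\gamma(\theta')$.

A run of $L$ equal bits changes $w_n$ by at least $L(1-\mu)$, so $L\le2U/(1-\mu)$. We can therefore replace each $\theta$ by a sampling point with bit $+1$ and each $\theta'$ by one with bit $-1$, all distinct, while moving each point by $O(1/N)$. By \eqref{eq:swap}, these swaps leave a residual $O(1/N)$, and \eqref{eq:res} gives the claim.

(b) Now $w_n=\Delta u_n$ with $u$ bounded. A second summation by parts shows that $\int w\gamma'=O(1/N)$, so
\begin{equation}\label{eq:spike}
z(f,q)=\tfrac12N\delta\,\gamma(0)+O(1/N).
\end{equation}
Since $N|\delta|\le2$, the second identity in \eqref{eq:parts} writes the main term as $\int\chi\gamma'$ with $|\chi|\le\frac12$. The argument of (a) then uses at most $K$ swaps.

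Conversely, let $|A|=|B|<K$. By \eqref{eq:res}, \eqref{eq:swap} and \eqref{eq:spike}, every nonnegative $p\in\B_K$ with mean one satisfies
\[
\frac1{2\pi}\int(f+\delta-f_{\tilde q})\,p=\delta-\delta p(0)+\frac2N\sum_{a\in A}p(t_a)-\frac2N\sum_{b\in B}p(t_b)+O(N^{-2}),
\]
uniformly in $p$. The left side has modulus at most $\E(f,\tilde q)$. If $\delta\ge0$, take $p$ proportional to $(1-\cos t)\prod_{b\in B}(1-\cos(t-t_b))$, which has degree at most $K$. The right side is then at least $\delta-O(N^{-2})$. If $\delta<0$, take the product over $A$ instead, and the right side is at most $\delta+O(N^{-2})$.
\end{proof}

The number $N|\delta|$ is at least the distance from $\sum_ny_n$ to $N+2\Z$. Whenever this distance is bounded away from zero, removing the seam of the second order scheme therefore takes exactly $K$ swaps.

These swaps need not be near the seam. For $K=1$, by \eqref{eq:spike}, one can exchange a $+1$ near $\frac\pi2-\beta$ with a $-1$ near $\frac\pi2+\beta$, where $\sin\beta=N\delta/4$.

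\subsection{Accuracy of arbitrary order}

Our main result makes no assumption on how the bits were produced. For an integer $m\ge2$ put
\[
S(K,m):=72m(3K+m).
\]

\begin{theorem}[Any order from a bounded number of swaps]\label{thm:main}
There are $c>0$ and $N_0$, depending only on $K,m,\mu$, with the following property. Let $N\ge N_0$, $q\in\{-1,1\}^N$ and $f\in\B_K$ satisfy
\[
\|f_q\|\le\mu,\qquad\E(f,q)\le c/N .
\]
Then at most $S(K,m)$ swaps turn $q$ into a sequence $\tilde q$ with $\E(f,\tilde q)\le N^{-m}$.
\end{theorem}

\begin{proof}
Let $M$ be the least power of two with $M\ge m$. Then $M\le2(m-1)$, and \eqref{eq:s} gives
\[
3s+2K+3\le216K(m-1)+72(m-1)^2+2K+3\le S(K,m).
\]
If the theorem fails, there are counterexamples $(f,q)$ with $N\to\infty$ and $N\E(f,q)\to0$. By \eqref{eq:res}, their residuals satisfy $z\to0$. We pass to subsequences freely.

\emph{Step 1: the limit.} We may assume that the measures $\frac{2\pi}N\sum_nq_n\delta_{t_n}$, where $\delta_t$ is the unit mass at $t$, converge weakly to $\bar q\,dt$ with $|\bar q|\le1$. The Fourier partial sum of $\bar q$ is $\lim f_q$, so it is bounded by $\mu$. After replacing $(f,q)$ by $(-f,-q)$ if necessary, Lemma~\ref{lem:coarse} provides $\tau_1,\dots,\tau_{2K+2}$ and $\rho$. By weak convergence, the sampling points with $q_n=\pm1$ in any fixed open arc that meets $S_\pm$ make up at least a fixed positive proportion of all $N$ points.

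\emph{Step 2: a reserve of bits.} Since $\tau_1$ is not isolated in $S_-$, there is a closed arc $I$ whose interior meets $S_-$, which contains no $\tau_i$, and on which $3s|\gamma(t)-\gamma(\tau_1)|\le\rho$. Apply Proposition~\ref{prop:fine} to
\[
B^*:=\{n:t_n\in I,\ q_n=-1\}
\]
to obtain $G$, $\Phi$ and $x_0$. By (ii) with $x=0$, we may assume that $x_0\to3s\gamma(\tau_1)+x^*$ with $|x^*|\le\rho$.

\emph{Step 3: coarse correction.} Write $x^*=\sum_i(\gamma(\theta_i)-\gamma(\tau_i))$ as in Lemma~\ref{lem:coarse}. Choose a set $A'$ of $3s+2K+2$ indices with bit $+1$, such that $3s$ of the sampling points tend to $\tau_1$ and the others tend to the $\theta_i$. Choose a set $B'$ of $2K+2$ indices with bit $-1$ whose sampling points tend to the $\tau_i$. Then
\[
x_1:=\sum_{n\in A'}\gamma_n-\sum_{n\in B'}\gamma_n-x_0-z\to0 .
\]
We may assume that $\Phi(x_1)\to\omega\in G$.

\emph{Step 4: one swap corrects all phases.} We may also assume that the two sets
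\[
\{(t_n,\Phi(\gamma_n)):q_n=\pm1,\ n\notin A'\cup B'\}
\]
converge in the Hausdorff metric to compact sets $Z_\pm$. By (i), $Z_+\cup Z_-=\T\times G$. Their fibres $G_\pm$ over $\tau_1$ are closed and cover $G$. Both are nonempty because $\tau_1\in S_+\cap S_-$.

We claim that $G_++\omega$ meets $G_-$. This is a simple case of Kneser's inequality for connected groups \cite{Kne}, and it can be seen directly. If the claim fails, then
\[
G_++\omega\subset G\setminus G_-\subset G_+ .
\]
The outer sets have equal Haar measure, so the open set $(G\setminus G_-)\setminus(G_++\omega)$ is null and hence empty. Then $G_++\omega=G\setminus G_-$ is a nonempty proper subset of $G$ that is open and closed, which is impossible.

So there are indices $a,b\notin A'\cup B'$ with $q_a=1$, $q_b=-1$, $t_a\to\tau_1$, $t_b\to\tau_1$ and $\Phi(\gamma_b)-\Phi(\gamma_a)\to\omega$. The vector $x:=x_1+\gamma_a-\gamma_b$ satisfies $x\to0$ and $\Phi(x)\to0$.

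\emph{Step 5: fine correction.} By (ii), for large $N$ there is $B''\subset B^*$ with $|B''|=3s$ and $|x_0+x-\sum_{n\in B''}\gamma_n|\le N^{-M}$. This set is disjoint from $B'\cup\{b\}$, since $I$ is closed and contains no $\tau_i$. The sets $A=A'\cup\{a\}$ and $B=B'\cup\{b\}\cup B''$ both have $3s+2K+3$ elements. Swapping their bits gives, by \eqref{eq:swap},
\[
z(f,\tilde q)=\sum_{n\in B''}\gamma_n-x_0-x .
\]
Hence $\E(f,\tilde q)\le4\sqrt KN^{-M-1}\le N^{-m}$ for large $N$, contrary to the choice of $(f,q)$.
\end{proof}

Larger errors can be removed at a proportional cost. For a halftone whose underlying signal changes while keeping its mean, this bounds the number of dots that have to move.

\begin{corollary}\label{cor:track}
There are $C$ and $N_1$, depending only on $K,m,\mu$, such that the following holds for $N\ge N_1$. If $f\in\B_K$ and $q\in\{-1,1\}^N$ satisfy $\|f_q\|\le\mu$ and $\|f+\delta\|\le\mu$, then at most $C(1+N\E(f,q))$ swaps give a sequence $\tilde q$ with $\E(f,\tilde q)\le N^{-m}$.
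\end{corollary}

\begin{proof}
Take $c$ from Theorem~\ref{thm:main} for the amplitude $(1+\mu)/2$. Divide the segment from $f_q$ to $f+\delta$ into at most $1+2N\E(f,q)/c$ steps of length at most $c/(2N)$. All its points have the same mean and have norm at most $\mu$. Apply the theorem to the division points in turn. For large $N$, the error $N^{-m}$ left by one step is small enough for the hypotheses to hold at the next.
\end{proof}

One swap changes $\E$ by at most $8K/N$, so the linear dependence on $N\E(f,q)$ is necessary.

\subsection{The number of swaps}

\begin{theorem}[Cost of accuracy $N^{-m}$]\label{thm:count}
Let $m\ge2$, and let $N$ be large in terms of $K,m,\mu$ and the scheme.
\begin{enumerate}
\item[(a)] For every stable scheme and every $f\in\B_K$ with $\|f\|\le\mu$, at most $\lceil3U/2\rceil K+S(K,m)$ swaps turn the output into a sequence $\tilde q$ with $\E(f,\tilde q)\le N^{-m}$.
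\item[(b)] For the first order scheme there is such an $f$ for which every $\tilde q\in\{-1,1\}^N$ with $\E(f,\tilde q)\le N^{-m}$ differs from the output in at least $2K(m-1)$ bits.
\end{enumerate}
In particular, for $2\le m\le K$ the first order scheme needs between $Km/2$ and $289Km$ swaps in the worst case.
\end{theorem}

\begin{proof}
(a) After the swaps of Theorem~\ref{thm:two}(a), the error is $O(N^{-2})$ and the reconstruction has norm at most $\mu+O(1/N)$. Apply Theorem~\ref{thm:main} with the amplitude $(1+\mu)/2$.

(b) Consider $f=\frac1{2N}+\langle\gamma,x\rangle$ with $|x|<1/(2N\sqrt K)$. Then $0<f<1/N$, so all partial sums $y_0+\dots+y_n$ lie in $(0,1)$. The first order scheme computes
\begin{equation}\label{eq:first}
q_n=\sign\Big(\sum_{j\le n}y_j-\sum_{j<n}q_j\Big),
\end{equation}
which gives $q_n=(-1)^n$ for all these signals. The admissible $x$ fill a volume of order $N^{-d}$. A fixed $\tilde q$ satisfies $\E(f,\tilde q)\le N^{-m}$ only for $x$ in a set of volume $O(N^{-md})$. At most $(N+1)^j$ sequences differ from $q$ in $j$ or fewer bits, and for $j<d(m-1)$ and large $N$ they cannot serve every $x$.

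The last statement follows from $K(m-1)\ge Km/2$ and $2K+S(K,m)\le289Km$.
\end{proof}

The lower bound is not a feature of tiny signals. Fix the mean of $f$ in $(-\mu,\mu)$ and let its other $d$ coefficients vary subject to $\|f\|\le\mu$. By \eqref{eq:first}, the output is constant on each cell of an arrangement of $O(N^2)$ hyperplanes, so it takes $O(N^{2d})$ values. The same volume count shows that all but a proportion $O(1/N)$ of these signals need at least $2K(m-2)$ changed bits.

\section{Application to sums of roots of unity}

Myerson \cite{Mye} asked how small a nonzero sum of $k$ $N$-th roots of unity can be. Without parity conditions on $k$ and $N$, the best general bound that we found in the literature is Kalogirou's $O(N^{-\lfloor\log k/\log6\rfloor})$ \cite{Kal}. The case $K=1$ of Proposition~\ref{prop:fine} raises the exponent to order $\sqrt k$, and it applies to all targets in the unit disc.

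\begin{corollary}
Let $m\ge2$ and $k\ge144m(m+1)$ be integers. For all large $N$, every complex number of modulus at most one lies within $N^{-m}$ of a sum of $k$ $N$-th roots of unity, with repetitions allowed. In particular, some nonzero sum of this kind has modulus at most $3N^{-m}$.
\end{corollary}

\begin{proof}
Take $K=1$ and identify $\gamma(t)$ with $e^{it}$. With $M$ as in the proof of Theorem~\ref{thm:main}, we have $s\le24(m-1)(m+2)$, so $k\ge6s+1$. Suppose that the first claim fails for targets $z$ along a sequence $N\to\infty$. Apply Proposition~\ref{prop:fine} to the set of all indices.

We may assume that $z-x_0$ converges. The limit has modulus at most $3s+1\le k-3s$, so it is a sum of $k-3s$ points of the unit circle. Rounding these points gives indices $n_i$ with $x_1:=z-x_0-\sum_i\gamma_{n_i}\to0$. By (i) and compactness, there is an index $n$ with $t_n-t_{n_1}\to0$ in $\T$ and $\Phi(\gamma_n)-\Phi(\gamma_{n_1}+x_1)\to0$.

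Now (ii) applies to $x=x_1+\gamma_{n_1}-\gamma_n$. It shows that $z-\gamma_n-\sum_{i\ge2}\gamma_{n_i}$ is within $N^{-M}\le N^{-m}$ of a sum of $3s$ roots of unity, a contradiction. For the second claim, approximate $2N^{-m}$.
\end{proof}

\section{Conclusions and future work}

For fixed bandwidth, amplitude below one and large $N$, the seam can be removed without a second run of the modulator. For the second order scheme the exact worst-case cost is $K$ swaps. Relative to the shifted signal, every polynomial order of accuracy is within a bounded number of swaps of the output of any stable scheme.

Our bounds for the first order scheme match up to an absolute constant when $m\le K$, but not when $m$ is much larger than $K$. The extra term $m^2$ comes from the number of variables in Proposition~\ref{prop:vin}, and we do not know whether $O(Km)$ swaps always suffice. It also remains to find an explicit threshold $N_0$ in Theorem~\ref{thm:main} and a practical way to locate its swaps. Exhaustive search examines $N^{O(m(K+m))}$ candidates, which is polynomial for fixed $K$ and $m$ but too slow for use. Finally, the same question can be posed on closed surfaces, where the seam may be a curve.

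\begin{thebibliography}{99}

\bibitem{AA} M. Analoui and J. P. Allebach, Model-based halftoning using direct binary search, \emph{Proc. SPIE} 1666 (1992).

\bibitem{BPY} J. J. Benedetto, A. M. Powell and \"O. Y{\i}lmaz, Second-order Sigma-Delta ($\Sigma\Delta$) quantization of finite frame expansions, \emph{Appl. Comput. Harmon. Anal.} 20 (2006).

\bibitem{BLPY} J. Blum, M. Lammers, A. M. Powell and \"O. Y{\i}lmaz, Sobolev duals in frame theory and Sigma-Delta quantization, \emph{J. Fourier Anal. Appl.} 16 (2010).

\bibitem{BPA} B. G. Bodmann, V. I. Paulsen and S. A. Abdulbaki, Smooth frame-path termination for higher order sigma-delta quantization, \emph{J. Fourier Anal. Appl.} 13 (2007).

\bibitem{BDG} J. Bourgain, C. Demeter and L. Guth, Proof of the main conjecture in Vinogradov's mean value theorem for degrees higher than three, \emph{Ann. of Math.} 184 (2016).

\bibitem{CG} E. Chou and C. S. G\"unt\"urk, Distributed noise-shaping quantization: II. Classical frames, in \emph{Excursions in Harmonic Analysis}, vol. 5, Birkh\"auser, 2017.

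\bibitem{DD} I. Daubechies and R. DeVore, Approximating a bandlimited function using very coarsely quantized data: a family of stable sigma-delta modulators of arbitrary order, \emph{Ann. of Math.} 158 (2003).

\bibitem{DGK} P. Deift, C. S. G\"unt\"urk and F. Krahmer, An optimal family of exponentially accurate one-bit Sigma-Delta quantization schemes, \emph{Comm. Pure Appl. Math.} 64 (2011).

\bibitem{GKK} O. Graf, F. Krahmer and S. Krause-Solberg, One-bit Sigma-Delta modulation on the circle, arXiv:1911.07647; \emph{Adv. Comput. Math.} 49 (2023).

\bibitem{Gun} C. S. G\"unt\"urk, One-bit sigma-delta quantization with exponential accuracy, \emph{Comm. Pure Appl. Math.} 56 (2003).

\bibitem{Kal} A. Kalogirou, Small sums of roots of unity, arXiv:2607.06098 (2026).

\bibitem{Kne} M. Kneser, Summenmengen in lokalkompakten abelschen Gruppen, \emph{Math. Z.} 66 (1956).

\bibitem{KL} F. Krahmer and A. Lupoli, Towards digital halftoning on closed manifolds: an error diffusion scheme for the 2D torus based on Sigma-Delta quantization along the rank-one lattice, arXiv:2609.17276 (2026).

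\bibitem{KN} M. G. Krein and A. A. Nudel'man, \emph{The Markov Moment Problem and Extremal Problems}, Amer. Math. Soc., 1977.

\bibitem{LPY} M. Lammers, A. M. Powell and \"O. Y{\i}lmaz, Alternative dual frames for digital-to-analog conversion in sigma-delta quantization, \emph{Adv. Comput. Math.} 32 (2010).

\bibitem{Mye} G. Myerson, How small can a sum of roots of unity be?, \emph{Amer. Math. Monthly} 93 (1986).

\bibitem{Pou} C. Poulias, Diophantine inequalities of fractional degree, \emph{Mathematika} 67 (2021).

\bibitem{TV} T. Tao and V. H. Vu, \emph{Additive Combinatorics}, Cambridge Univ. Press, 2006.

\bibitem{Tit} E. C. Titchmarsh, \emph{The Theory of the Riemann Zeta-Function}, 2nd ed., Oxford Univ. Press, 1986.

\bibitem{Vau} R. C. Vaughan, \emph{The Hardy--Littlewood Method}, 2nd ed., Cambridge Univ. Press, 1997.

\bibitem{Woo} T. D. Wooley, Nested efficient congruencing and relatives of Vinogradov's mean value theorem, arXiv:1708.01220; \emph{Proc. London Math. Soc.} 118 (2019).

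\end{thebibliography}
\end{document}
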